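# TWO SHARP COMPLEXITY THEOREMS FOR APPROXIMATE ZERO POINTS OF NEARLY MINIMAL NORM IN HILBERT SPACES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\alpha$-inverse-strongly monotone mapping and $B$ a maximal monotone operator in an infinite-dimensional real Hilbert space, and let $R<\infty$ be the distance from a point $u$ to $(A+B)^{-1}0$. We study the worst-case number of evaluations of $A$ needed to find a point that lies within $(1+\delta)R$ of $u$ and has forward-backward residual, with step $2\alpha$, at most $\varepsilon R$. As $\varepsilon+\delta\to0$, this number is asymptotic to $\frac1{2\varepsilon}\ln\frac4{\varepsilon+2\delta}$. The lower bound covers randomized methods, and an iteration of Halpern's type attains it asymptotically. For unconstrained convex functions with $L$-Lipschitz gradient and residual $\|\nabla f\|/L$, the number is $\frac1{2\sqrt\varepsilon}\big(\ln\frac1{\varepsilon+\delta}+O(1)\big)$. Thus the logarithmic factor of Tikhonov regularization, which is removable when only a small residual is wanted, is unavoidable when the point must also be as near to $u$ as the solution set is. We show that it disappears for affine mappings and quadratic functions, and we give applications to strict pseudo-contractions and equilibrium problems.

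2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J26, 90C25, 90C60.

*Key words and phrases*: Inverse-strongly monotone mapping, Halpern's iteration, Minimal norm solution, Tikhonov regularization, Oracle complexity.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\alpha>0$. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, that is,
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Let $B$ be a maximal monotone operator with domain in $C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$, and let $u\in C$. We call $(C,A,B,u)$ a *problem* if $Z=(A+B)^{-1}0$ is nonempty. With $P_Z$ the metric projection onto $Z$, we put
$$T=J_{2\alpha}(I-2\alpha A),\qquad z_0=P_Zu,\qquad R=\|u-z_0\|.\tag{1.1}$$
Then $T:C\to C$ is nonexpansive and its fixed point set $F(T)$ is $Z$. Following Halpern [9], Wittmann [24] and Zhou [26], Takahashi, Wong and Yao obtained this result.

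**Theorem 1.** ([22, Theorem 9]). *For a problem $(C,A,B,u)$, take $x_1\in C$ and*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n).$$
*Assume that $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,2\alpha]$ have bounded variation, $\inf_n\lambda_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then $\|x_n-z_0\|\to0$.*

The value of such a theorem is that it selects the zero point nearest to $u$. We ask how much this selection costs. In infinite dimensions there is no uniform rate for $\|x_n-z_0\|/R$; compare [16, Theorem 2.1.7]. However, $x_n\to z_0$ is equivalent to the two conditions $\|x_n-Tx_n\|\to0$ and $\limsup_n\|x_n-u\|\le R$, and these do admit uniform rates. For $\varepsilon>0$ and $\delta\ge0$, we therefore call $x\in C$ an *$(\varepsilon,\delta)$-solution* if
$$\|x-Tx\|\le\varepsilon R\quad\text{and}\quad\|x-u\|\le(1+\delta)R.\tag{1.2}$$

The first condition alone is well understood. Sabach and Shtern [21] proved that Halpern's iteration with suitable weights has residual $O(1/n)$; see also [4, 7]. Lieder [13] obtained the bound $2R/(N+1)$ after $N$ evaluations. Park and Ryu [20] proved that no deterministic method does better, and Jang and Ryu [10] extended this to methods that use higher derivatives.

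Less is known about the two conditions together. The hybrid method of Nakajo and Takahashi [14] satisfies the second one with $\delta=0$, but its standard analysis needs $O(\varepsilon^{-2})$ steps for the first. One can also approximate the fixed point of Browder's contraction $tu+(1-t)T$ [5], with $t$ of order $\varepsilon$. This is Tikhonov regularization, and it costs $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ evaluations.

Convex minimization has a parallel history. Nesterov [17] used regularization to make the gradient small in $O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ steps, and the logarithm was later removed [11, 18]. Minimal norm solutions are studied in simple bilevel optimization through conditions like (1.2), with function values in place of the residual [2, 25]. The upper and lower bounds in [25] differ by logarithmic factors.

In this paper we prove that, for (1.2), the logarithm is necessary, and we find its coefficient. Let $H$ be infinite-dimensional. We first show that the worst-case number of evaluations of $A$ needed for an $(\varepsilon,\delta)$-solution is
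$$\frac{1+O(\sqrt{\varepsilon+\delta})}{2\varepsilon}\,\ln\frac4{\varepsilon+2\delta}\qquad(\varepsilon+\delta\to0).\tag{1.3}$$
The lower bound holds for all adaptive and randomized methods. The upper bound comes from a finite run of the scheme of Theorem 1 with $\lambda_n=2\alpha$ and explicit weights.

Next we consider convex functions on $H$ with $L$-Lipschitz gradient. If the first condition of (1.2) is replaced by $\|\nabla f(x)\|\le\varepsilon LR$, the number is
$$\frac1{2\sqrt\varepsilon}\Big(\ln\frac1{\varepsilon+\delta}+O(1)\Big).\tag{1.4}$$
We also prove that affine mappings and quadratic functions on $H$ need no logarithm. Hence neither lower bound can be obtained from the linear examples customary in this subject. The last section contains applications.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm. For $0\le k\le n$, we identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors of $\mathbb R^n$, and $\pi_k$ is the orthogonal projection onto it. Constants in $O(\cdot)$ are absolute.

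For $k<1$, a mapping $U:C\to H$ is a *widely $k$-strict pseudo-contraction* if
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2,\quad\forall x,y\in C.$$

**Lemma 2.** ([22, Lemmas 7 and 8]). *A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone if and only if $I-2\alpha A$ is nonexpansive. A mapping $U:C\to H$ is a widely $k$-strict pseudo-contraction if and only if $(1-k)U+kI$ is nonexpansive.*

In particular, every nonexpansive $T:H\to H$ with a fixed point has the form (1.1), with $C=H$, $B=0$ and $A=(I-T)/(2\alpha)$. In this case an evaluation of $A$ is equivalent to an evaluation of $T$. The following standard fact explains (1.2).

**Lemma 3.** *In the notation (1.1), a sequence $\{w_n\}\subset C$ converges strongly to $z_0$ if and only if $\|w_n-Tw_n\|\to0$ and $\limsup_n\|w_n-u\|\le R$.*

*Proof.* Necessity is clear. Conversely, $\{w_n\}$ is bounded, and its weak cluster points lie in $F(T)$ because $I-T$ is demiclosed. They are within distance $R$ of $u$, so they equal $z_0$. Thus $w_n-u\rightharpoonup z_0-u$, and the bound on the norms makes the convergence strong. ∎

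**Lemma 4.** (Kirszbraun [12]). *A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

The next lemma combines three known gradient methods.

**Lemma 5.** *Let $0<\mu<L$, $q=\mu/L$ and $0<\theta<1$. Let $h:H\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. Starting from $x_0$, a deterministic method depending only on $\mu,L,\theta$ finds a point $x$ with*
$$\|\nabla h(x)\|\le\theta\mu\|x_0-x^*\|$$
*after at most $q^{-1/2}(\ln(1/\theta)+9)$ gradient evaluations.*

*Proof.* From any starting point $y$, the following methods use $k$ gradient evaluations to produce a point $y^+$ with the stated property.

(i) The method of Taylor and Drori [23, Theorem 3] gives $\|y^+-x^*\|^2\le\|y-x^*\|^2/(1+q\Gamma_k)$, where $\Gamma_0=0$ and
$$(1-q)^2\Gamma_{k+1}=(1+q)\Gamma_k+2+2\sqrt{(1+\Gamma_k)(1+q\Gamma_k)}.$$

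(ii) Nesterov's accelerated method gives $h(y^+)-h(x^*)\le2L\|y-x^*\|^2/(k+1)^2$; see [3, Theorem 4.4].

(iii) The method OGM-G of Kim and Fessler [11] gives $\|\nabla h(y^+)\|^2\le4L(h(y)-h(x^*))/(k+1)^2$.

These results are stated in Euclidean spaces. To use them in $H$, restrict $h$ to the finite-dimensional span of $y$, $x^*$ and the gradients at all points of the run, including $y^+$. This does not change the run.

The recursion in (i) gives $\Gamma_{k+1}\ge(1+\sqrt{\Gamma_k})^2$, hence $\Gamma_k\ge k^2$. It also gives $\Gamma_{k+1}\ge(1-\sqrt q)^{-2}\Gamma_k$. So $\lceil q^{-1/2}\rceil+\lceil q^{-1/2}\ln(1/\theta)\rceil$ steps of (i) yield $y$ with $\|y-x^*\|\le\theta\|x_0-x^*\|$. Now apply (ii) and then (iii), each with $k=\lceil2q^{-1/2}\rceil$. The resulting point satisfies
$$\|\nabla h(x)\|\le\sqrt8\,Lk^{-2}\|y-x^*\|\le\mu\|y-x^*\|.$$
Adding the numbers of steps finishes the proof. ∎

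We now fix the model of computation. A *method with $N$ evaluations* chooses points $q_1,\dots,q_N$ one after another, receives an answer at each, and outputs a point $q_{N+1}$. Each point is an arbitrary measurable function of the previous answers and of a random seed.

For a problem $(C,A,B,u)$, the points lie in $C$ and the answer at $q$ is $Aq$. The method knows $C$, $B$, $u$ and $\alpha$, and may use them without charge. For a convex function $f$ on $H$ with $L$-Lipschitz gradient, the answer is $(f(q),\nabla f(q))$, and the method knows $u$ and $L$.

Let $\eta>0$, and let $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^n$ be continuous. We call $(\phi,g)$ an *$\eta$-chain* if, for $1\le k\le n$,
$$\max_{j\ge k}|y_j|\le\eta\quad\Longrightarrow\quad\phi(y)=\phi(\pi_ky)\ \text{ and }\ g(y)=g(\pi_ky)\in\mathbb R^k.\tag{2.1}$$
The following is a form of the resisting oracle argument [15] for robust zero-chains [6].

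**Lemma 6.** *Let $H$ be infinite-dimensional, let $(\phi,g)$ be an $\eta$-chain on $\mathbb R^n$, and let $p>0$. For every method with $n-1$ evaluations, there is a linear isometry $V:\mathbb R^n\to H$ with the following property. If the answer at $q$ is $(\phi(V^*q),Vg(V^*q))$, then the output $x$ satisfies $|(V^*x)_n|\le\eta$ with probability at least $1-p$.*

*Proof.* We construct random points $q_1,\dots,q_n$ and nonrandom orthonormal vectors $e_1,\dots,e_n$. Let $q_1$ be the first point of the method.

Suppose that $q_1,\dots,q_k$ and $e_1,\dots,e_{k-1}$ are defined. Take an infinite orthonormal sequence orthogonal to $e_1,\dots,e_{k-1}$. By Bessel's inequality, its inner products with each $q_i$ tend to zero for every seed, and hence in probability. So some member $e_k$ of the sequence satisfies
$$\mathbb P\Big(\max_{i\le k}|\langle q_i,e_k\rangle|>\eta\Big)\le\frac pn.$$
If $k<n$, put $y=(\langle q_k,e_1\rangle,\dots,\langle q_k,e_k\rangle,0,\dots,0)$. Give the method the answer $(\phi(y),\sum_{j\le k}g_j(y)e_j)$, and let $q_{k+1}$ be its next point.

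Define $Vy=\sum_jy_je_j$. With probability at least $1-p$, we have $|\langle q_i,e_j\rangle|\le\eta$ for all $i\le j$. On this event, (2.1) shows that every answer given was the true one. Hence the true output is $q_n$, and $|\langle q_n,e_n\rangle|\le\eta$. ∎

**Remark 1.** For a deterministic method, $e_k$ can be taken orthogonal to $q_1,\dots,q_k$. Then $\dim H\ge2n$ is enough.

## 3. MAPPINGS WITH HIDDEN ZERO POINTS

Here we construct the two examples behind the lower bounds. Each has a solution in the unit ball. Yet its residual exceeds $\varepsilon$ at every point of the ball of radius $1+\delta$ whose last coordinate is small.

For $\tau>0$ and $n\ge1$, put $s_k=\sinh k\tau$ and
$$\kappa_n(\tau)=\frac{\cosh((n-\frac12)\tau)}{\sinh n\tau},\qquad\mu=4\sinh^2\frac\tau2,\qquad a=1-\frac{s_{n-1}}{s_n}.\tag{3.1}$$
The addition formulas give
$$s_{k-1}+s_{k+1}=(2+\mu)s_k,\qquad a=\sqrt\mu\,\kappa_n(\tau).\tag{3.2}$$

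The first example starts from a shift, as does the lower bound in [20]. The additional step is to restrict the shift to a ball and to insert a fixed point by separating its displacement vectors from the origin.

**Lemma 7.** *Let $\delta\ge0$, $1+\delta<\kappa_n(\tau)$ and $0<\varepsilon<2\kappa_n(\tau)\sinh(\tau/2)$. Then there are $\eta>0$ and a nonexpansive mapping $g:\mathbb R^n\to\mathbb R^n$ such that:*

(a) *$g$ has a fixed point of norm one;*

(b) *$(0,g)$ is an $\eta$-chain;*

(c) *$|y-g(y)|>\varepsilon$ whenever $|y|\le1+\delta$ and $|y_n|\le\eta$.*

*Proof.* Write $\kappa=\kappa_n(\tau)$. Choose $\theta\in(0,1)$ with $\theta\kappa\ge1+\delta$ and $\theta a>\varepsilon$, and put $b=\theta\sqrt{2a}$. Define
$$K=\{\xi\in\mathbb R^{n-1}:|\xi|\le\theta\kappa\},\qquad S\xi=(b,\xi_1,\dots,\xi_{n-1})\quad(\xi\in\mathbb R^{n-1}).$$
Then $S$ is an affine isometry and $|S\xi|^2=|\xi|^2+b^2$. With $\xi_0=b$ and $\xi_n=0$, we have
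$$|S\xi-\xi|^2+\mu|\xi|^2=\sum_{k=1}^n(\xi_{k-1}-\xi_k)^2+\mu\sum_{k=1}^{n-1}\xi_k^2.$$
This convex function is minimal where $\xi_{k-1}+\xi_{k+1}=(2+\mu)\xi_k$ for $1\le k<n$, that is, at $\xi_k=bs_{n-k}/s_n$. Summation by parts shows that the minimum is $\xi_0(\xi_0-\xi_1)=ab^2$. Hence, by (3.2),
$$|S\xi-\xi|^2\ge ab^2-\mu\theta^2\kappa^2=\theta^2a^2,\quad\forall\xi\in K.\tag{3.3}$$

Let $v$ be the element of least norm in the compact convex set $\{S\xi-\xi:\xi\in K\}$, and put $\zeta=v/|v|$. For $\xi\in K$ we have $\langle S\xi-\xi,\zeta\rangle\ge|v|\ge\theta a$. Therefore
$$|S\xi-\zeta|^2-|\xi-\zeta|^2=b^2-2\langle S\xi-\xi,\zeta\rangle\le-\gamma,\tag{3.4}$$
where $\gamma=2a\theta(1-\theta)>0$.

Choose $\eta>0$ with $2\eta\sqrt n<\gamma$ and $\theta a-\eta\sqrt n>\varepsilon$. For $y\in\mathbb R^n$, define $y'$ by
$$y'_j=\operatorname{sign}(y_j)\max\{|y_j|-\eta,0\}.$$
The mapping $y\mapsto y'$ is nonexpansive, $|y'|\le|y|$, and $|y-y'|\le\eta\sqrt n$. On the slab $G=\{y:|y_n|\le\eta\}$ we have $y'\in\mathbb R^{n-1}$, and we put $g(y)=SP_Ky'$. This mapping is nonexpansive on $G$.

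Since $\theta\kappa\ge1$, we have $\pi_{n-1}\zeta\in K$. Thus, for $y\in G$,
$$|P_Ky'-\zeta|^2=|P_Ky'-\pi_{n-1}\zeta|^2+\zeta_n^2\le|y'-\zeta|^2\le|y-\zeta|^2+2\eta\sqrt n.$$
Together with (3.4), this gives $|g(y)-\zeta|^2<|y-\zeta|^2$ on $G$. In particular $\zeta\notin G$, and $g$ remains nonexpansive when we set $g(\zeta)=\zeta$. Extend $g$ to $\mathbb R^n$ by Lemma 4. This proves (a).

Suppose that $|y_j|\le\eta$ for all $j\ge k$. Then $y$ and $\pi_ky$ lie in $G$, and $y'=(\pi_ky)'\in\mathbb R^{k-1}$. The vector $P_Ky'$ is a multiple of $y'$, and $S$ maps $\mathbb R^{k-1}$ into $\mathbb R^k$. This proves (b).

Finally, if $y\in G$ and $|y|\le1+\delta$, then $y'\in K$. By (3.3),
$$|y-g(y)|\ge|y'-Sy'|-\eta\sqrt n>\varepsilon,$$
which is (c). ∎

The second example is the Moreau envelope of a maximum of affine functions. Its geometrically decreasing structure is modeled on the strongly convex example of Drori and Taylor [8].

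**Lemma 8.** *Let $0<\varepsilon<1/4$, $\delta\ge0$ and $(1-2\sqrt\varepsilon)^n>2\varepsilon+\delta$. Then there are $\eta>0$ and a convex function $\phi:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient such that:*

(a) *$\phi$ has a minimizer of norm less than one;*

(b) *$(\phi,\nabla\phi)$ is an $\eta$-chain;*

(c) *$|\nabla\phi(y)|>\varepsilon$ whenever $|y|\le1+\delta$ and $|y_n|\le\eta$.*

*Proof.* Put $\sigma=\sqrt\varepsilon$, $t_i=(1-2\sigma)^{i-1}$ and $w_i=\sqrt{2\sigma t_i}$. Then $w_i^2=t_i-t_{i+1}$, so $\sum_{j<i}w_j^2=1-t_i$. In particular, $w=(w_1,\dots,w_n)$ has norm less than one. Define
$$c_i=-(\sigma^2w_1,\dots,\sigma^2w_{i-1},\sigma w_i,0,\dots,0),\quad1\le i\le n.$$
Then $|c_i|\le\sigma<1/2$, and direct computation gives
$$\langle c_i,w\rangle=-\sigma^2(1+t_i),\tag{3.5}$$
$$\langle c_i,c_n\rangle=\sigma^4(1+t_i)\quad(i<n),\qquad|c_n|^2=2\sigma^3t_n+\sigma^4(1-t_n).\tag{3.6}$$
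Let $D_k=\operatorname{conv}\{0,c_1,\dots,c_k\}\subset\mathbb R^k$ and $D=D_n$. Put
$$\phi(y)=\max_{v\in D}\Big\{\langle v,y-w\rangle-\frac12|v|^2\Big\}=\frac12|y-w|^2-\frac12\operatorname{dist}(y-w,D)^2.$$
This function is convex, and its gradient $\nabla\phi(y)=P_D(y-w)$ is nonexpansive. Since $\phi\ge0=\phi(w)$, (a) holds. Choose $\eta>0$ with
$$\eta\sqrt n\le\sigma^3w_n^2,\qquad\eta<\sigma^2\big((1-2\sigma)^n-2\sigma^2-\delta\big).$$

To prove (b), let $|y_j|\le\eta$ for $j\ge k$, and put $v=P_{D_k}(y-w)$. Its $k$th coordinate lies in $[-\sigma w_k,0]$. For $m>k$, the first $k-1$ coordinates of $c_m-c_k$ vanish, and the $k$th is $\sigma(1-\sigma)w_k$. Using (3.5) and $t_k-t_m\ge w_k^2$, we get
$$\langle y-w-v,c_m-c_k\rangle\le\eta\sqrt n-\sigma^2w_k^2+\sigma^2(1-\sigma)w_k^2\le0.$$
Adding $\langle y-w-v,c_k-v\rangle\le0$ gives $\langle y-w-v,c_m-v\rangle\le0$. So the inequality characterizing the projection holds at all the points generating $D$, and $\nabla\phi(y)=v\in\mathbb R^k$. Both $v$ and $\phi(y)=\langle v,y-w\rangle-|v|^2/2$ depend only on $\pi_ky$. As $\pi_ky$ satisfies the same hypothesis as $y$, (b) follows.

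To prove (c), let $|y|\le1+\delta$ and $|y_n|\le\eta$. Write $v=\nabla\phi(y)=\sum_i\lambda_ic_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. We have $\langle y,c_n\rangle\ge-\sigma^2(1+\delta)-\eta$, and (3.6) gives $\langle v,c_n\rangle\le2\sigma^3t_n+2\sigma^4$. Hence, by (3.5),
$$\langle y-w-v,c_n\rangle\ge\sigma^2\big((1-2\sigma)t_n-2\sigma^2-\delta\big)-\eta>0.$$
If $\sum_i\lambda_i<1$, then $v+sc_n\in D$ for small $s>0$, and this inequality contradicts $v=P_D(y-w)$. Thus $\sum_i\lambda_i=1$. Now (3.5) yields $|v|\ge-\langle v,w\rangle>\sigma^2=\varepsilon$. ∎

## 4. MAIN RESULTS

We begin with two estimates for the scheme of Theorem 1. The constant $\kappa_n(\tau)$ in the first is the same as in Lemma 7.

**Theorem 9.** *Let $(C,A,B,u)$ be a problem and let $\tau>0$. Put $x_1=u$ and*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{2\alpha}(x_n-2\alpha Ax_n),\qquad\alpha_n=1-\frac{\sinh n\tau}{\sinh((n+1)\tau)}.\tag{4.1}$$
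*Then, for all $n\ge1$,*
$$\|x_n-u\|\le\kappa_n(\tau)R,\qquad\|x_n-Tx_n\|\le2R\tanh\frac\tau2\,\coth\frac{n\tau}2.\tag{4.2}$$

*Proof.* After a translation, $u=0$. Put $y_n=Tx_n$, so that $s_{n+1}x_{n+1}=s_ny_n$. We claim that
$$s_{n-1}\|y_n\|^2-2s_n\langle x_n,y_n\rangle+s_{n+1}\|x_n\|^2\le0.\tag{4.3}$$
This is true for $n=1$, because $s_0=0$ and $x_1=0$. If it is true for $n$, then
$$\begin{aligned}\|y_{n+1}-y_n\|^2&\le\|x_{n+1}-x_n\|^2\\&=\|x_{n+1}\|^2-\frac{2s_n}{s_{n+1}}\langle x_n,y_n\rangle+\|x_n\|^2\\&\le\|x_{n+1}\|^2-\frac{s_{n-1}}{s_{n+1}}\|y_n\|^2.\end{aligned}$$
Substitute $y_n=(s_{n+1}/s_n)x_{n+1}$ and multiply by $s_n$. We obtain
$$s_n\|y_{n+1}\|^2-2s_{n+1}\langle x_{n+1},y_{n+1}\rangle+\Big(\frac{s_{n+1}(s_{n+1}+s_{n-1})}{s_n}-s_n\Big)\|x_{n+1}\|^2\le0.$$
By (3.2), the last coefficient is $s_{n+2}$. This proves the claim.

Fix $n$, and write $x=x_n$, $y=y_n$ and $r=\|y-x\|$. In the notation (3.1), inequality (4.3) reads
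$$r^2+\mu\|x\|^2\le a(\|y\|^2-\|x\|^2).$$
If $r=0$, then $x=0$ and (4.2) holds. Otherwise put $d=(\|y\|^2-\|x\|^2)/(2r)$. Then $d>0$ and
$$r^2+\mu\|x\|^2\le2adr.\tag{4.4}$$
From $\|y-z_0\|\le\|x-z_0\|$ we get $dr\le\langle y-x,z_0\rangle$, so $d\le R$. Hence
$$\mu\|x\|^2\le2adr-r^2\le a^2R^2.$$
By (3.2), this is the first estimate.

Next, $\langle x,y-x\rangle=r(d-r/2)$, so $\|x\|\ge|d-r/2|$. Inserting this in (4.4) gives
$$\Big(1+\frac\mu4\Big)r^2-(2a+\mu)dr+\mu d^2\le0.$$
Here $1+\mu/4=\cosh^2(\tau/2)$ and $2a+\mu=2\sinh\tau\coth n\tau$. If we write $r=2td\tanh(\tau/2)$, the inequality becomes $t^2-2t\coth n\tau+1\le0$. The larger root of the left side is $\coth(n\tau/2)$. Since $d\le R$, the second estimate follows. ∎

**Remark 2.** The weights in (4.1) are not new in themselves. They arise when the method of Park and Ryu [20] for contractions is applied to Browder's contraction $(1-e^{-\tau})u+e^{-\tau}T$. As $\tau\to0$, they tend to $1/(n+1)$, and the second estimate in (4.2) becomes Lieder's bound $2R/n$.

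For $\delta\ge0$, put
$$\Lambda(\tau)=\frac{1+\delta+e^{\tau/2}}{1+\delta-e^{-\tau/2}}.$$
Writing $\kappa_n(\tau)$ in exponentials and using $1-e^{-\tau/2}\le\tau/2$, we find
$$\kappa_n(\tau)\le1+\delta\iff e^{2n\tau}\ge\Lambda(\tau),\qquad\Lambda(\tau)\ge\frac4{\tau+2\delta}.\tag{4.5}$$

**Theorem 10.** *Let $H$ be infinite-dimensional, $u\in H$, $\varepsilon>0$, $\delta\ge0$ and $p>0$. Suppose that*
$$N+1<\frac1{2\varepsilon}\ln\frac4{\varepsilon+2\delta}.$$
*For every method with $N$ evaluations, there is a nonexpansive mapping $T:H\to H$ with a fixed point at distance one from $u$ such that the output $x$ satisfies*
$$\mathbb P\big(\|x-Tx\|\le\varepsilon\ \text{ and }\ \|x-u\|\le1+\delta\big)\le p.$$

*Proof.* We may take $u=0$. Put $n=N+1$ and $\tau=\varepsilon$. By (4.5), $\kappa_n(\tau)>1+\delta$, and therefore $2\kappa_n(\tau)\sinh(\tau/2)>\varepsilon$. Take $g$ and $\eta$ from Lemma 7 and $V$ from Lemma 6.

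The mapping $T=VgV^*$ is nonexpansive and has a fixed point of norm one. With probability at least $1-p$, the vector $y=V^*x$ satisfies $|y_n|\le\eta$. If also $\|x\|\le1+\delta$, then Lemma 7(c) gives
$$\|x-Tx\|\ge|V^*(x-Tx)|=|y-g(y)|>\varepsilon.\qquad∎$$

Let $N(\varepsilon,\delta)$ be the least $N$ for which some method with $N$ evaluations finds, for every problem in $H$, an $(\varepsilon,\delta)$-solution with probability at least $1/2$. We can now prove the first complexity theorem.

**Theorem 11.** *Let $H$ be infinite-dimensional. There is an absolute constant $c$ such that, for $\varepsilon>0$ and $\delta\ge0$ with $\varepsilon+\delta\le1/8$,*
$$\frac1{2\varepsilon}\ln\frac4{\varepsilon+2\delta}-1\ \le\ N(\varepsilon,\delta)\ \le\ \frac{1+c\sqrt{\varepsilon+\delta}}{2\varepsilon}\ln\frac4{\varepsilon+2\delta}.\tag{4.6}$$
*The lower bound holds for all $\varepsilon>0$ and $\delta\ge0$, already for $C=H$ and $B=0$. The upper bound is achieved by the deterministic scheme (4.1), without knowledge of $R$.*

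*Proof.* The problems given by Theorem 10 have $R\le1$. So the lower bound follows by taking $p<1/2$.

For the upper bound, put $\omega=\varepsilon+2\delta\le1/4$ and
$$\tau=(1-\sqrt\omega)\varepsilon,\qquad n=\Big\lceil\frac{\ln\Lambda(\tau)}{2\tau}\Big\rceil.$$
By (4.5), $\kappa_n(\tau)\le1+\delta$ and $e^{-n\tau}\le\sqrt\omega/2$. Hence
$$2\tanh\frac\tau2\,\coth\frac{n\tau}2\le\tau\,\frac{1+\sqrt\omega/2}{1-\sqrt\omega/2}\le\frac\tau{1-\sqrt\omega}=\varepsilon.$$
By Theorem 9, $x_n$ is an $(\varepsilon,\delta)$-solution. It uses $n-1$ evaluations.

The numerator of $\Lambda(\tau)$ is $2+O(\omega)$. Its denominator is at least
$$\Big(\delta+\frac\tau2\Big)\Big(1-\frac\tau4\Big)\ge\frac\omega2(1-\sqrt\omega)\Big(1-\frac\omega4\Big).$$
Therefore
$$n-1\le\frac{\ln(4/\omega)+O(\sqrt\omega)}{2\varepsilon(1-\sqrt\omega)},$$
which gives (4.6). ∎

We turn to gradients. Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and suppose that it has a minimizer. By the Baillon–Haddad theorem [1], $\nabla f$ is $(1/L)$-inverse-strongly monotone. Let $z_0$ be the minimizer nearest to $u$, and let $R=\|u-z_0\|$. Denote by $N_\nabla(\varepsilon,\delta)$ the least $N$ for which some method with $N$ evaluations finds, for every such $f$ and with probability at least $1/2$, a point $x$ with
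$$\|\nabla f(x)\|\le\varepsilon LR\quad\text{and}\quad\|x-u\|\le(1+\delta)R.\tag{4.7}$$

**Theorem 12.** *Let $H$ be infinite-dimensional. Uniformly for $\varepsilon>0$ and $\delta\ge0$ with $\varepsilon+\delta\le1/8$,*
$$N_\nabla(\varepsilon,\delta)=\frac1{2\sqrt\varepsilon}\Big(\ln\frac1{\varepsilon+\delta}+O(1)\Big).$$
*The upper bound is achieved by a deterministic method that uses only gradients and does not know $R$.*

*Proof.* We may assume that $u=0$ and $L=1$.

Suppose that $(1-2\sqrt\varepsilon)^n>2\varepsilon+\delta$, and consider a method with $n-1$ evaluations. Take $\phi$ from Lemma 8 and $V$ from Lemma 6 with $p=1/4$, and put $f=\phi\circ V^*$. Then $R\le1$ and $\nabla f(x)=V\nabla\phi(V^*x)$. By Lemma 8(c), the output fails (4.7) with probability at least $3/4$.

Hence $n=N_\nabla(\varepsilon,\delta)+1$ satisfies $(1-2\sqrt\varepsilon)^n\le2\varepsilon+\delta$. Since $-\ln(1-s)\le s/(1-s)$ for $0<s<1$, we obtain
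$$N_\nabla(\varepsilon,\delta)\ge\frac{1-2\sqrt\varepsilon}{2\sqrt\varepsilon}\ln\frac1{2\varepsilon+\delta}-1.$$
As $\sqrt\varepsilon\ln(1/\varepsilon)$ is bounded, this is the required lower bound.

For the upper bound, put
$$\nu=\frac12\sqrt{\varepsilon+\delta},\qquad\mu=\frac\varepsilon{(1+\nu)(1+\delta)},\qquad h=f+\frac\mu2\|\cdot\|^2,$$
and let $x^*$ be the minimizer of $h$. Apply Lemma 5 with $x_0=0$, $\theta=\nu/2$ and $q=\mu/(1+\mu)$. Since $q^{-1/2}=\varepsilon^{-1/2}(1+O(\nu))$, the number of evaluations is at most
$$q^{-1/2}\Big(\ln\frac2\nu+9\Big)=\frac1{2\sqrt\varepsilon}\Big(\ln\frac1{\varepsilon+\delta}+O(1)\Big).$$
The output satisfies $\|\nabla h(x)\|\le\nu\mu\|x^*\|/2$. Strong convexity gives $\|x-x^*\|\le\nu\|x^*\|/2$, so $\|x^*\|\le2\|x\|$. With $v=\nabla f(x)$, we therefore have
$$\|v+\mu x\|\le\nu\mu\|x\|.\tag{4.8}$$

If $x=0$, then $v=0$ and (4.7) holds. Otherwise
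$$0<(1-\nu)\mu\|x\|\le\|v\|\le(1+\nu)\mu\|x\|.$$
Squaring (4.8) gives
$$-2\mu\langle v,x\rangle\ge\|v\|^2+(1-\nu^2)\mu^2\|x\|^2\ge2\mu\sqrt{1-\nu^2}\,\|v\|\|x\|.$$
On the other hand, inverse-strong monotonicity gives
$$\|v\|^2\le\langle v,x-z_0\rangle\le\langle v,x\rangle+R\|v\|.$$
Combining these inequalities and using $(1-\nu)\mu\ge\varepsilon/4$, we get
$$R\ge\|v\|+\sqrt{1-\nu^2}\,\|x\|\ge\Big(\frac\varepsilon4+1-\nu^2\Big)\|x\|=\Big(1-\frac\delta4\Big)\|x\|.$$
Thus $\|x\|\le(1+\delta)R$, and $\|v\|\le(1+\nu)\mu(1+\delta)R=\varepsilon R$. ∎

The last theorem of this section shows that both logarithms are due to nonlinearity.

**Theorem 13.** *Let $0<\varepsilon\le1$ and $\delta=0$.*

(a) *If $T:H\to H$ is affine and nonexpansive with $F(T)\ne\emptyset$, then (1.2) can be achieved with at most $108/\varepsilon$ evaluations of $T$.*

(b) *If $f$ is a convex quadratic function on $H$ with $L$-Lipschitz gradient and a minimizer, then (4.7) can be achieved with at most $\varepsilon^{-1/2}$ gradient evaluations.*

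*Proof.* (a) Let $S$ be the linear part of $T$. If $P(\zeta)=\sum_{j=0}^Np_j\zeta^j$ is a real polynomial with $P(1)=1$, then $x=\sum_jp_jT^ju$ costs $N$ evaluations, and
$$x-u=(P(S)-I)(u-z_0),\qquad x-Tx=(I-S)P(S)(u-z_0).\tag{4.9}$$
Von Neumann's inequality [19], applied in the complexification of $H$, gives $\|Q(S)\|\le\max_{|\zeta|=1}|Q(\zeta)|$ for every real polynomial $Q$. So it suffices to find $P$ with $P(1)=1$ such that $|1-P|\le1$ and $|(1-\zeta)P|\le\varepsilon$ on the unit circle.

Let $M=\lceil18/\varepsilon\rceil$, and put
$$D_k(\zeta)=\sum_{j=0}^{k-1}\zeta^j,\qquad G=\sum_{k=1}^M(M+1-k)D_k.$$
On the unit circle, $2\operatorname{Re}\sum_{k\le m}D_k=|D_m|^2+m$. Summing over $m\le M$ gives $\sum_k|D_k|^2\le2\operatorname{Re}G$. Also $G(1)=M(M+1)(M+2)/6$ and $\sum_{k\le M}k^2\le2G(1)$. By the Cauchy–Schwarz inequality, $|G|^2\le4G(1)\operatorname{Re}G$. Moreover, $|(1-\zeta)D_k|\le2$. Hence $W=1-G/(2G(1))$ satisfies, on the unit circle,
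$$|W|\le1,\qquad W(1)=\frac12,\qquad|(1-\zeta)(1-W)|\le\frac3{M+2}.$$

Now consider
$$\Phi(w)=w^4\Big(\frac{1+w}2\Big)^2-\frac9{16}\Big(\frac{1-w}2\Big)^2.$$
We have $\Phi(1)=1$ and $\Phi(1/2)=0$. On the unit disk, $|\Phi|\le1$ by the parallelogram law, and hence $|\Phi'|\le6$ by Bernstein's inequality. So $P=1-\Phi\circ W$ satisfies $P(1)=1$, $|1-P|\le1$ and $|P|\le6|1-W|$ on the unit circle. It has the required properties, and its degree is $6(M-1)\le108/\varepsilon$.

(b) Use (4.9) with $T=I-\nabla f/L$. Its linear part is self-adjoint with spectrum in $[0,1]$. For $M=\lceil\varepsilon^{-1/2}\rceil$, the classical Fejér kernel
$$P(\cos^2t)=\Big(\frac{\sin Mt}{M\sin t}\Big)^2$$
defines a polynomial of degree $M-1$ with $P(1)=1$. On $[0,1]$ it satisfies $0\le P\le1$ and $(1-\zeta)P(\zeta)\le M^{-2}$. The spectral theorem gives the result. ∎

## 5. APPLICATIONS

We first obtain a strongly convergent sequence that never leaves the ball of radius $R$ about $u$ and has the asymptotically best worst-case residual possible under that restriction.

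**Theorem 14.** *Let $(C,A,B,u)$ be a problem. For each $n$, let $w_n$ be the point $x_n$ of the run of (4.1) with $\tau=\ln(8n)/(2n)$. Then $w_n\to z_0$ strongly, $\|w_n-u\|\le R$ for all $n$, and*
$$\|w_n-Tw_n\|\le(1+o(1))\frac{\ln n}{2n}R,$$
*where $o(1)$ does not depend on the problem. Conversely, let $H$ be infinite-dimensional. If, for each $n$, some method with $n-1$ evaluations finds an $(\varepsilon_n,0)$-solution of every problem with probability at least $1/2$, then $\varepsilon_n\ge(1-o(1))\ln n/(2n)$.*

*Proof.* We have $e^{\tau/2}\le2$. By concavity,
$$\tanh\frac\tau4\ge\frac1n\tanh\frac{\ln8}8\ge\frac1{4n}.$$
For $\delta=0$ it follows that
$$\Lambda(\tau)=e^{\tau/2}\coth\frac\tau4\le8n=e^{2n\tau}.$$
Thus $\kappa_n(\tau)\le1$ by (4.5). Since $n\tau\to\infty$, Theorem 9 gives both estimates, and Lemma 3 gives the convergence.

For the converse, Theorem 11 gives $2n\varepsilon_n\ge\ln(4/\varepsilon_n)$. So either $2n\varepsilon_n>\ln n$, or $2n\varepsilon_n\ge\ln(8n/\ln n)$. ∎

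Each $w_n$ comes from its own run. Performing the runs for $n=1,2,4,\dots$ in succession gives a single process whose latest completed point has residual $O(R\ln N/N)$ after $N$ evaluations.

Next we show that a residual of the optimal order $1/N$ forces a fixed excess distance on some problem, however large $N$ is.

**Theorem 15.** *Let $H$ be infinite-dimensional, $K>0$ and $\delta\ge0$. Suppose that a method with $N$ evaluations achieves*
$$\|x-Tx\|\le\frac{KR}{N+1}\quad\text{and}\quad\|x-u\|\le(1+\delta)R$$
*with probability at least $1/2$ for every problem. Then*
$$\delta\ge2e^{-2K}-\frac K{2(N+1)}.$$

*Proof.* With $\varepsilon=K/(N+1)$, the lower bound in Theorem 11 gives $\varepsilon+2\delta\ge4e^{-2K}$. ∎

This is consistent with Theorem 1. The weights $\alpha_n=1/(n+1)$ give $\|x_n-u\|\to R$ for each fixed problem, but the excess over $R$ does not vanish uniformly.

Zhou's theorem [26] and its extension [22, Theorem 13] allow mappings of $C$ into $H$ with no boundary condition. On a ball, we can determine the asymptotic cost of finding an approximate fixed point in this generality.

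**Theorem 16.** *Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space $H$, and fix $k<1$. Consider the widely $k$-strict pseudo-contractions $U:C\to H$ with $F(U)\neq\emptyset$. The least worst-case number of evaluations of $U$ needed to find, with probability at least $1/2$, a point $x\in C$ with $\|x-Ux\|\le\varepsilon$ is*
$$\frac{1+o(1)}{2(1-k)\varepsilon}\ln\frac1\varepsilon\qquad(\varepsilon\to0).$$

*Proof.* By Lemma 2, $S=(1-k)U+kI$ is nonexpansive, and $I-S=(1-k)(I-U)$. The mapping $T=SP_C$ is nonexpansive on $H$ and has a fixed point in $C$. So $R\le1$ for $u=0$. A $((1-k)\varepsilon,0)$-solution $x$ for $T$ therefore lies in $C$ and satisfies $\|x-Ux\|\le\varepsilon$. Each evaluation of $T$ uses one evaluation of $U$ on $C$, and Theorem 11 gives the upper bound.

For the lower bound, apply Theorem 10 with $u=0$, $\delta=0$ and $(1-k)\varepsilon$ in place of $\varepsilon$. By Lemma 2, the restriction of $(T-kI)/(1-k)$ to $C$ belongs to the class under consideration. ∎

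By contrast, if $0\le k<1$ and $U(C)\subset C$, then $S$ maps $C$ into itself. Lieder's bound then shows that $2/((1-k)\varepsilon)$ evaluations suffice.

Finally, let $\Theta:C\times C\to\mathbb R$ satisfy the conditions used in [22]. That is, for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(\Theta,A)$ for the set of $x\in C$ with $\Theta(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For $\lambda>0$ and $x\in H$, let $T_\lambda x$ be the unique $z\in C$ with $\lambda\Theta(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Theorem 17.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $\Theta$ satisfy (A1)–(A4), and let $u\in C$. Suppose that $EP(\Theta,A)\ne\emptyset$. Put $T=T_{2\alpha}(I-2\alpha A)$ and $R=\operatorname{dist}(u,EP(\Theta,A))$. Then (4.2) holds for the scheme (4.1) with $T_{2\alpha}$ in place of $J_{2\alpha}$. If $H$ is infinite-dimensional and $\varepsilon+\delta\le1/8$, the worst-case number of evaluations of $A$ needed for (1.2), over all such data, satisfies the bounds (4.6).*

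*Proof.* By [22, Lemma 17 and the proof of Theorem 18], there is a maximal monotone operator $B$ with domain in $C$, with resolvents $T_\lambda$, and with $(A+B)^{-1}0=EP(\Theta,A)$. So the upper bounds follow from Theorems 9 and 11. The lower bound follows from the case $C=H$ and $\Theta=0$, in which $B=0$. ∎
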